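# A Sharp Accuracy Exponent for SPSA With Finitely Many Symmetric Perturbations in Nondifferentiable Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note studies projected simultaneous perturbation stochastic approximation (SPSA) for Lipschitz convex functions on a cube of fixed dimension $r\ge2$. The perturbations are i.i.d., take at most $N$ values, and have a law invariant under sign changes of the coordinates. The noise is sub-Gaussian, and the step sizes and difference widths decay as $k^{-\nu}$ and $k^{-\gamma}$ with $0<3\gamma<\nu<1$. We show that the smallest achievable worst-case limiting error is of order $N^{-1/(r-1)}$, up to a factor $\log^3N$. The lower bound holds from every starting point, with probability as close to one as desired. In particular, a convergence theorem of He, Fu, and Marcus is false as stated. Another two-measurement scheme attains $N^{-2/(r-1)}$ with as many perturbations, so the exponent is specific to SPSA.**

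***Index Terms*—Convex analysis, lower bounds, perturbation distribution, simultaneous perturbation stochastic approximation (SPSA).**

## I. Introduction

Spall's SPSA algorithm [14] estimates a gradient from two function measurements, by dividing their difference by each coordinate of a random perturbation. Its original analysis needs three derivatives. Later work reduced this to a Lipschitz gradient [3], or to differentiability and convexity [5].

He, Fu, and Marcus [7, Prop. 2] state that convexity alone suffices when the perturbations have finite support. Their proof has two gaps. The subgradient given by [7, Lemma 1] depends on the current perturbation, but [7, Lemma 2] averages as if it did not. Also, the first lemma takes a limit at a fixed point, although the iterate moves. This leaves a quantitative question: how accurate can SPSA be if its perturbation law has $N$ atoms?

Guarantees for nonsmooth functions are known when the perturbations are continuously distributed and the estimate is built from the gradient of a smoothed objective [2], [4], [6], [12]. For finitely many directions, the closest work is that of Khan and Yuan [9]. They show that central differences of directional derivatives along two orthogonal directions give a subgradient in the plane, and that the analogous formula fails in three variables. Audet and Hare [1] reconstruct polyhedral subdifferentials from directional derivatives. Recent lower bounds for derivative-free optimization, such as [8], count measurements and do not restrict the limiting error. We know of no published bound on that error for SPSA in terms of $N$.

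In this note, we determine the exponent of $N$ under conditions A.1)–A.4) below. For every law with at most $N$ atoms, some piecewise linear convex function produces a limiting error of at least
$$C^{-1}N^{-1/(r-1)}(\log N)^{-3}$$
with high probability (Proposition 2). Here $C$ depends only on the dimension $r$. The magnitudes of the coordinates may be dependent and may span any range of scales. Conversely, a law with independent coordinates achieves $O(N^{-1/(r-1)})$ (Proposition 3). Accuracy $\epsilon$ therefore takes $\epsilon^{-(r-1)+o(1)}$ perturbation vectors. With other weights in place of the reciprocals used by SPSA, $O(\epsilon^{-(r-1)/2})$ vectors suffice (Proposition 4).

The last fact shows that the lower bound must use the weights, and not only the number of measurement points. We prove that an accurate law has, for most of its mass, coordinates of widely different magnitudes, except possibly the two smallest. This lets us condition on the larger coordinates and test the smaller ones separately in each resulting cell, using a single convex function. Each of $r-1$ successive refinements then splits a typical cell into roughly $1/\epsilon$ pieces. Finally, we turn the bias into a moving barrier that carries the iterate uphill.

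Specifically, we consider the algorithm of [7]:
$$\theta_{k+1}=\Pi_H(\theta_k-\alpha_k\hat g_k),\qquad \hat g_k=\Delta_k^{-1}\frac{F_k^+-F_k^-}{2c_k}.\tag{1}$$
Here $\Pi_H$ is Euclidean projection, $\Delta_k^{-1}$ is the vector of reciprocals, and $F_k^\pm=f(\theta_k\pm c_k\Delta_k)+\phi_k^\pm$. Let $\mathcal F_k$ be the history before $\Delta_k$ is drawn, and let $f^*=\min_Hf$. We assume the following.

A.1) $H=[-1,1]^r$ with $r\ge2$, and $f$ is convex and 1-Lipschitz on $R^r$.

A.2) $\alpha_k=\alpha_0(k+1)^{-\nu}$ and $c_k=c_0(k+1)^{-\gamma}$, where $\alpha_0,c_0>0$ and $0<3\gamma<\nu<1$.

A.3) $\Delta_k$ is independent of $\mathcal F_k$ and is distributed as a fixed vector $\Delta$. This vector has finite support and no zero coordinate, and changing the sign of any one coordinate preserves its law.

A.4) For some $K$, $E[e^{t(\phi_k^+-\phi_k^-)}\mid\mathcal F_k,\Delta_k]\le e^{Kt^2/2}$ for all $k$ and all real $t$.

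For nonconstant $f$, these conditions imply the hypotheses of [7, Prop. 2]. They allow Bernoulli perturbations, zero or Gaussian noise, and the exponents $\nu=0.602$, $\gamma=0.101$ recommended in [15]. Unless stated otherwise, $C$ denotes a positive constant that depends only on $r$ and may change from line to line.

## II. Mean Direction and Defect of the SPSA Algorithm

Put $A_i=|\Delta_i|$ and $g_k=E[\hat g_k\mid\mathcal F_k]$. For a Lipschitz function $\psi$, define
$$g^\psi(x)=E\left[\Delta^{-1}\frac{\psi(x+\Delta)-\psi(x-\Delta)}2\right]=E[\Delta^{-1}\psi(x+\Delta)].$$
If $f$ is positively homogeneous, then $g_k=g^f(\theta_k/c_k)$.

Averaging over the sign of $\Delta_i$ shows that $g_i^\psi(x)$ is the expected slope of $\psi$ along an edge, parallel to $e_i$, of the box $x+\prod_l[-A_l,A_l]$. Hence $|g_i^\psi|$ is at most the Lipschitz constant of $\psi$, and $g^\psi=\nabla\psi$ for affine $\psi$. For convex $\psi$, $g_i^\psi$ is nondecreasing in $x_i$. The map $g^\psi$ is Lipschitz, with a constant depending on the law.

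A *test* is a pair $(\psi,v)$ of one of two kinds.

1. The unit vector $v$ has two nonzero coordinates $v_i,v_j$, both positive. The function $\psi$ is a 1-Lipschitz maximum of finitely many affine functions. It is constant along $v$ and even in each $x_l$ with $l\ne i,j$.
2. For distinct $i,j,l$, $v=(e_i+e_j+e_l)/\sqrt3$, and either $\psi(x)$ or $\psi(-x)$ equals $\max(x_i,x_j,x_l)-(x_i+x_j+x_l)/3$.

Every subgradient of $\psi$ is orthogonal to $v$. We call $v^Tg^\psi(0)$ the *defect* of the test, and write $\beta$ for the supremum of all defects. Replacing $\psi(x)$ by $\psi(-x)$ reverses the sign, so $\beta$ also bounds their absolute values.

We next isolate a pair of coordinates. Let $q$ be a finitely supported positive measure on $(0,\infty)^2$, of mass $|q|$. Write $\langle F\rangle_q$ for the $q$-integral of the average of the four values $F(\pm a,\pm b)$. For a unit vector $w\in R^2$, set
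$$d_q(w,t)=\left\langle\left(\frac{w_1}{x_2}-\frac{w_2}{x_1}\right)|w^Tx-t|\right\rangle_q.$$
If $q$ is the law of $(A_i,A_j)$ and $w=(v_j,-v_i)$, this is the defect of $|v_jx_i-v_ix_j-t|$.

Let $U$ be uniform on $[-1,1]$. For a unit mass at $(a,b)$ and $t\ge0$, the description by edge slopes gives
$$d(w,t)=w_1w_2\big[\Pr(|w_1aU+w_2b|\le t)-\Pr(|w_1a+w_2bU|\le t)\big].$$
Each probability is at most $2t/\max(|w_1|a,|w_2|b)$. Thus $d_q$ is continuous and odd in $t$, and $|d_q|$ does not depend on the signs of $w_1,w_2$. For a unit mass we have
$$d(w,t)=0\ \text{ if }|t|\ge a+b,\qquad |d(w,t)|\le\min\left(1,\frac{2|t|}{\max(a,b)}\right).\tag{2}$$

For an integer $s$, let $w_{s,\omega}$ be the unit vector along $(\cos\omega,2^s\sin\omega)$. Define
$$D_s(q)=\int_0^\pi\sup_t|d_q(w_{s,\omega},t)|\,d\omega,\qquad X=x_1\partial_1-x_2\partial_2.$$
The next lemma says that small defects make $q$ nearly invariant along the hyperbolas $ab=\text{const}$. It uses the classical decomposition into plane waves, which is applied to superpositions of kinks in [13].

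*Lemma 1:* Let $\delta_1,\delta_2>0$ with $\delta_1/\delta_2=2^s$, and let $G$ be smooth with
$$x_1x_2G(x)=\delta_1\delta_2\,\Phi_0\big((x_1-a_0)/\delta_1,\ x_2/\delta_2\big),$$
where $\Phi_0$ is a Schwartz function. Then
$$|\langle XG\rangle_q|\le C2^{|s|}D_s(q).$$
If $a_0=0$, $\delta_1=\delta_2\le1$, and $|d_q(w,t)|\le B(1+|t|)$ for all $w,t$, then also $|\langle XG\rangle_q|\le CB$. Here $C$ depends only on $\Phi_0$, uniformly over bounded subsets of the Schwartz space.

*Proof:* Put $T(\Phi)=\langle\partial_1\Phi/x_2-\partial_2\Phi/x_1\rangle_q$, so that $T(x_1x_2G)=\langle XG\rangle_q$. For smooth $h$, the function $h'(y)$ differs from $\frac12\int_{-R}^Rh'''(t)|y-t|\,dt$ by an affine function on $[-R,R]$. The affine part contributes nothing to $T$. Taking $R$ large gives, for unit $w$,
$$T\big(h(w^Tx)\big)=\tfrac12\int h'''(t)\,d_q(w,t)\,dt.\tag{3}$$

Fourier inversion in polar coordinates gives
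$$\Phi_0(x)=\int_0^\pi h_\omega(x_1\cos\omega+x_2\sin\omega)\,d\omega.$$
The Fourier transform of $h_\omega'''$ is a constant multiple of $\xi^3|\xi|\hat\Phi_0(\xi\cos\omega,\xi\sin\omega)$. This function and its first two derivatives are bounded in $L^2$, uniformly in $\omega$. By Plancherel's theorem and the Cauchy–Schwarz inequality, $\int(1+|t|)|h_\omega'''(t)|\,dt\le C$.

After the change of variables in the statement, the wave $h_\omega$ has direction $w_{s,\omega}$. The $L^1$ norm of its third derivative is multiplied by
$$\delta_1\delta_2\left(\delta_1^{-2}\cos^2\omega+\delta_2^{-2}\sin^2\omega\right)\le2^{|s|}.$$
Now (3) proves the first bound. In the second case, (3) becomes $\frac12\int h_\omega'''(t)d_q(w_{0,\omega},\delta_1t)\,dt$, which is at most $CB$ in absolute value. □

One choice of $G$ is used twice. For $\eta=2^{-s}\le1$ and $\lambda>0$, let
$$S=\eta^2x_1^2+x_2^2,\qquad G=\tfrac\lambda2(\eta^2x_1^2-x_2^2)e^{-\lambda S}.$$
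Lemma 1 applies with $a_0=0$, $\delta_2=\lambda^{-1/2}$, $\delta_1=\delta_2/\eta$, and a fixed $\Phi_0$. Differentiation gives
$$\langle XG\rangle_q=\lambda P'(\lambda)+R(\lambda),\tag{4}$$
where
$$P(\lambda)=\int\lambda Se^{-\lambda S}dq,\qquad R(\lambda)=\int4\lambda^2\eta^2a^2b^2e^{-\lambda S}dq\ge0.$$

## III. Basic Lower Bound on the Defect

In this section $A=(A_1,\ldots,A_r)$ takes at most $N\ge4$ values. Put
$$L=\lceil2\log_2N\rceil,\qquad\eta_0=2^{-L},\qquad e(q)=\eta_0|q|+\sum_{|s|\le L}D_s(q).$$
We first show that a planar measure with small defects cannot be concentrated.

*Lemma 2:* For every $q$ and every $a_0>0$,
$$q\{(a,b):|\log(a/a_0)|\le\eta_0,\ b\le\eta_0a\}\le Ce(q),\tag{5}$$
$$\sum_zq(\{z\})^2\le C|q|e(q).\tag{6}$$

*Proof:* Fix a smooth $\kappa\ge0$, supported in $[-2,2]$, with $\kappa\ge1$ on $[-1,1]$. Put $\kappa_\delta(u)=\kappa(u/\delta)/\delta$, and let $\Gamma$ be the compactly supported primitive of $\kappa_1-\kappa_2$. Let $\chi\ge0$ be smooth, even and compactly supported. Only two fixed choices of $\chi$ will be needed.

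For powers of two with $\eta_0\le\eta\le\delta<1$, define
$$G(x)=\Gamma\left(\delta^{-1}\log\frac{x_1}{a_0}\right)\chi\left(\frac{x_1x_2}{\eta a_0^2}\right)$$
for $x_1>0$, and $G=0$ elsewhere. Since $X(x_1x_2)=0$,
$$XG=(\kappa_\delta-\kappa_{2\delta})\left(\log\frac{x_1}{a_0}\right)\chi\left(\frac{x_1x_2}{\eta a_0^2}\right).$$
Apply Lemma 1 to $\delta G$, with $\delta_1=\delta a_0$ and $\delta_2=\eta a_0$. The corresponding functions
$$\Phi_0(u)=(1+\delta u_1)u_2\,\Gamma\big(\delta^{-1}\log(1+\delta u_1)\big)\,\chi\big((1+\delta u_1)u_2\big)$$
have supports and derivatives bounded uniformly in $\delta$. Hence $|\langle XG\rangle_q|\le CD_s(q)/\eta$, where $2^s=\delta/\eta$. Sum over $\delta=\eta,2\eta,\ldots,1/2$ and multiply by $\eta$ to obtain
$$\int\kappa\left(\eta^{-1}\log\frac a{a_0}\right)\chi\left(\frac{ab}{\eta a_0^2}\right)dq\le\eta\int\kappa\left(\log\frac a{a_0}\right)\chi\left(\frac{ab}{\eta a_0^2}\right)dq+Ce(q).\tag{7}$$
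This also holds trivially for $\eta=1$. Taking $\eta=\eta_0$ and $\chi\ge1$ on $[-8,8]$ proves (5).

Exchanging the coordinates preserves $e(q)$, so in (6) it suffices to sum over atoms $z=(a_0,b_0)$ with $b_0\le a_0$. Those with $b_0\le\eta_0a_0$ are covered by (5). Divide the others into classes $Z_\eta$ according to $\eta\le b_0/a_0<2\eta$, where $\eta=2^{-s}$ and $0\le s\le L$.

Take $\chi\ge1$ on $[1,2]$, supported where $1/2\le|u|\le4$. For $z\in Z_\eta$, (7) gives
$$q(\{z\})\le Ce(q)+C\eta\,q(B_z),\tag{8}$$
where $B_z$ consists of the points whose coordinates are within a fixed factor of those of $z$.

In (4), $P$ vanishes at $0$ and $\infty$, and $\int_0^\infty P\,d\lambda/\lambda=|q|$. Multiply (4) by $P(\lambda)/\lambda$ and integrate. The term $PP'$ integrates to zero, so Lemma 1 gives
$$\iint\frac{8\eta^2a_0^2b_0^2\,S(z')}{(S(z)+S(z'))^3}\,dq(z)\,dq(z')=\int_0^\infty RP\,\frac{d\lambda}\lambda\le\frac{C|q|D_s(q)}\eta.$$
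The integrand on the left is at least $1/C$ when $z\in Z_\eta$ and $z'\in B_z$. Therefore
$$\eta\sum_{z\in Z_\eta}q(\{z\})q(B_z)\le C|q|D_s(q).$$
Multiplying (8) by $q(\{z\})$ and summing proves (6). □

A third coordinate forces the magnitudes apart.

*Lemma 3:* For distinct $i,j,l$ and $0<\rho\le1/2$,
$$\Pr\big(\rho A_l\le\max(A_i,A_j)\le A_l\big)\le C\beta\log^2(1/\rho).$$

*Proof:* Condition on the three magnitudes, ordered as $a\ge b\ge c$. The three mean edge slopes of $\max(x_i,x_j,x_l)$ are $\frac12-\frac b{4a}$, $\frac14$ and $\frac14$. The test of the second kind therefore gives $E[b/a]\le4\sqrt3\,\beta$.

Let $q$ be the law of $(A_i/A_l,A_j/A_l)$, and take $\eta=1$ in (4). Whether or not $A_l$ is the largest of the three,
$$Se^{-S}\le\min(S^{1/2},S^{-1/2})\le\sqrt2\,b/a.$$
Hence $P(1)\le C\beta$.

For a unit vector $(v_i,v_j)$ with positive entries, put $y=v_jx_i-v_ix_j$. The function
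$$\big|y-t|x_l|\big|+|t||x_l|=\max\big\{y+(|t|-t)|x_l|,\ -y+(|t|+t)|x_l|\big\}$$
becomes a test of the first kind after division by $1+2|t|$. Conditioning on $A$ and rescaling by $A_l$ shows that $|d_q(w,t)|\le(1+2|t|)\beta$.

The second part of Lemma 1 and (4) now give $\lambda P'(\lambda)\le C\beta$ for $\lambda\ge1$. Thus $P(\lambda)\le C\beta(1+\log\lambda)$, and
$$\int\big(e^{-S}-e^{-3S/\rho^2}\big)dq=\int_1^{3/\rho^2}P(\lambda)\frac{d\lambda}\lambda\le C\beta\log^2(1/\rho).$$
The integrand on the left is nonnegative. On the event in the statement, $\rho^2\le S\le2$, so the integrand is at least $e^{-2}-e^{-3}$. □

We now condition on the larger coordinates. Put $\zeta=\eta_0/N$ and $\rho=\zeta/(8N)$. For each $l$, sort the values of $A_l$, and cut the list into *clusters* wherever consecutive values have ratio above $e^\zeta$. Two values in one cluster have ratio at most $e^{\eta_0}<3$.

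For a set $J$ of coordinates, a *$J$-cell* is a product $Q=\prod_{l\in J}Q_l$ of clusters. Set
$$h_Q=\rho\min_{l\in J}\min Q_l.$$
For empty $J$ there is one cell, with $h_Q=\infty$. Given distinct $i,j\notin J$, define
$$q_Q(\cdot)=\Pr\big((A_i,A_j)\in\cdot\,,\ A_J\in Q,\ A_i+A_j\le h_Q\big).$$

*Lemma 4:* With $\varepsilon=\beta L^3+N^{-2}$, we have $\sum_Qe(q_Q)\le C\varepsilon$.

*Proof:* It suffices to show, for each unit $w=(v_j,-v_i)$ with $v_i,v_j>0$, that
$$\sum_Q\sup_t|d_{q_Q}(w,t)|\le C(\beta L^2+\rho).\tag{9}$$
This is immediate for empty $J$. Otherwise, by (2) and oddness, each supremum equals $d_{q_Q}(w,t_Q)$ for some $|t_Q|\le h_Q$.

For a cluster $Q_l$, let $\Lambda_{Q_l}(u)=N^{-1}\sum(u-m)$, where $m$ runs over the midpoints of the gaps between clusters that lie below $Q_l$. This affine function has slope in $[0,1]$.

Let $u\in Q_l$, and let $Q_l'$ be another cluster. Then $\Lambda_{Q_l}(u)-\Lambda_{Q_l'}(u)$ is the sum of $|u-m|/N$ over the gaps between the two clusters. If $u'$ is the least value of the higher cluster, the gap just below $u'$ contributes at least $\zeta u'/(4N)=2\rho u'$. Consequently, $\Lambda_Q(x)=\sum_{l\in J}\Lambda_{Q_l}(|x_l|)$ satisfies
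$$\Lambda_Q(x)-\Lambda_{Q'}(x)\ge h_Q+h_{Q'}\qquad\text{if }(|x_l|)_{l\in J}\in Q\text{ and }Q'\ne Q.\tag{10}$$

Define
$$\psi(x)=\max_Q\big\{\Lambda_Q(x)+|v_jx_i-v_ix_j-t_Q|\big\}.$$
Then $\psi/\sqrt r$ is a test of the first kind. By (10), when $A_J\in Q$ the maximum at $x=\Delta$ is attained by $Q$. Hence the left side of (9) is at most $\sqrt r\beta$, plus the absolute contribution of the atoms with $A_i+A_j>h_Q$.

For such an atom, let $l$ attain the minimum in $h_Q$, so that $\rho A_l/3\le h_Q\le\rho A_l$. If $\max(A_i,A_j)>A_l$, then by (2) the atom contributes at most $2\rho$ times its mass. Otherwise $\rho A_l/6\le\max(A_i,A_j)\le A_l$. By Lemma 3 these atoms have total mass at most $C\beta L^2$, and by (2) each contributes at most its mass. This proves (9). □

*Proposition 1:* If A.3) holds and $A$ takes at most $N\ge4$ values, then
$$\beta\ge C^{-1}N^{-1/(r-1)}(\log N)^{-3}.$$

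*Proof:* Call $A$ *separated* if its decreasing rearrangement satisfies $A_{(l+1)}\le\rho A_{(l)}/6$ for $1\le l\le r-2$. By Lemma 3, this fails with probability at most $C\beta L^2$. If that probability exceeds $1/2$, we are done. Otherwise, after relabeling the coordinates, the event $\mathcal E$ that $A$ is separated and $A_1\ge\cdots\ge A_r$ has probability at least $1/(2\,r!)$.

Let $M_l$ be the probability of the $\{1,\ldots,l\}$-cell containing $A$, with $M_0=1$. Let $m_l$ be the probability of the intersection of that cell with $\mathcal E$, and let $m_*$ be the probability of the atom $A$. Summing over cells and over atoms gives
$$E[1_{\mathcal E}M_l/m_l]\le1,\qquad E[1_{\mathcal E}/m_*]\le N.\tag{11}$$

For $1\le l\le r-1$, apply Lemma 4 with $J=\{1,\ldots,l-1\}$ and $(i,j)=(l,l+1)$. Every atom of $\mathcal E$ in a cell $Q$ satisfies $A_l+A_{l+1}\le h_Q$, so it is counted in $q_Q$.

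If $l\le r-2$, these atoms also satisfy $A_{l+1}\le\eta_0A_l$. Then (5) gives $m_l\le Ce(q_Q)$, and so
$$E[1_{\mathcal E}\,m_l/M_{l-1}]\le C\sum_Qe(q_Q)\le C\varepsilon.\tag{12}$$
For $l=r-1$, we use (6) and $|q_Q|\le\Pr(A_J\in Q)$. Summing over the cells of positive probability,
$$E[1_{\mathcal E}\,m_*/M_{r-2}]\le\sum_Q\frac{\sum_zq_Q(\{z\})^2}{\Pr(A_J\in Q)}\le C\varepsilon.\tag{13}$$

On $\mathcal E$ we have the identity
$$\frac1{m_*}\cdot\frac{m_*}{M_{r-2}}\prod_{l=1}^{r-2}\left(\frac{m_l}{M_{l-1}}\cdot\frac{M_l}{m_l}\right)=1.$$
Hölder's inequality for these $2(r-1)$ factors, with (11)–(13), gives
$$\Pr(\mathcal E)^{2(r-1)}\le N(C\varepsilon)^{r-1}.$$
Thus $\beta L^3+N^{-2}\ge C^{-1}N^{-1/(r-1)}$, which proves the claim for large $N$. Since $N$ is only an upper bound on the number of atoms, the remaining cases follow by enlarging $C$. □

This bound on the bias does not need the sign invariance in A.3). For any finitely supported law without zero coordinates, apply Proposition 1 after multiplying the coordinates by independent random signs. The resulting defect is an average of defects of reflected tests under the original law, so one of those is at least as large. Sign invariance is needed for our analysis of the iterates.

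## IV. Accuracy of the SPSA Algorithm

Both bounds use the following estimate.

*Lemma 5:* Assume A.1)–A.4). Let $V_k\in[0,2\sqrt r]$ and unit vectors $u_k$ be $\mathcal F_k$-measurable, with
$$V_{k+1}\le|V_ku_k-\alpha_k\hat g_k|+1/k\qquad(k\ge1).\tag{14}$$
Fix $\mu,\eta,\delta>0$. For every sufficiently large $m$, there are an integer $m'>m$ and an event of probability at least $1-\delta$ on which the following holds for all $n>m$. If

- $u_k^Tg_k\ge\mu$ whenever $m\le k<n$ and $V_k\ge\eta c_k$, and
- either $V_m=0$ or $n\ge m'$,

then $V_n\le2\eta c_n$. The threshold for $m$, and $m'$ as a function of $m$, depend only on $\mu,\eta,\delta,r,K$, the gains and the law of $\Delta$.

*Proof:* See the Appendix. □

*Proposition 2:* Fix gains satisfying A.2), a law satisfying A.3) with at most $N$ atoms, a constant $K$, and $\delta>0$. There is a piecewise linear $f$ satisfying A.1) such that, for every $\theta_0\in H$ and every noise satisfying A.4) with this $K$,
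$$\Pr\left(\liminf_{k\to\infty}f(\theta_k)-f^*\ge\frac{N^{-1/(r-1)}}{C\log^3N}\right)\ge1-\delta.$$
The constant $C$ depends only on $r$.

*Proof:* Choose a test $(\psi,v)$ with defect $\beta'\ge\beta/2$, and let $I$ be the support of $v$. Write $\psi(x)=\max_h(p_h^Tx+t_h)$ without redundant pieces. Then $|p_h|\le1$ and $p_h^Tv=0$. After adding a constant, all $t_h\ge0$.

For small $\tau>0$, define
$$\sigma(x)=\tau\max\big(0,\max_{i\in I}x_i/v_i\big),$$
$$W(x)=3\sum_{i<j\text{ in }I}|v_jx_i-v_ix_j|+\sum_{l\notin I}|x_l|-\big(g^\psi(0)-\tfrac12\beta'v\big)^Tx,$$
$$f_\tau(x)=\max_h\big(p_h^Tx+t_h\sigma(x)\big)+W(x).$$
The function $f_\tau$ is convex, piecewise linear and positively homogeneous. For small $\tau$, its Lipschitz constant is at most some $C_0$ depending only on $r$, and
$$f_\tau(v)=\tau\max_ht_h-\beta'/2\le-\beta'/4.\tag{15}$$
We take $f=f_\tau/C_0$, with $\tau$ chosen at the end.

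*Coordinates outside $I$.* Let $l\notin I$. Evenness of $\psi$ gives $g_l^\psi(0)=0$. The first term of $f_\tau$ is $\sigma\psi(x/\sigma)$, understood as a limit at $\sigma=0$. Hence $f_\tau-|x_l|$ is convex and even in $x_l$, and
$$\operatorname{sgn}(x_l)\,g_l^{f_\tau}(x)\ge E\min(1,|x_l|/A_l).\tag{16}$$

*Coordinates in $I$.* Put $F=\psi+W$. The field $g^F$ is constant along $v$, and $g^F(0)=\beta'v/2$.

For distinct $i,j\in I$, $g_i^F$ is nonincreasing in $x_j$. We check this term by term. For a convex term that is constant along $v_ie_i+v_je_j$, raising $x_j$ is equivalent to lowering $x_i$, which cannot increase the $i$th slope. This covers tests of the first kind and the term $|v_jx_i-v_ix_j|$. The other terms of $W$ are linear or do not involve both coordinates. For tests of the second kind, $\partial_i\psi$ is, up to a constant, the indicator that $x_i$ is largest or minus the indicator that it is smallest. Both are nonincreasing in $x_j$.

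It follows that $g_i^F(x)\ge g_i^F(v/\tau)=\beta'v_i/2$ whenever $x_i=v_i/\tau$, $x_j\le v_j/\tau$ on $I$, and $x_l=0$ off $I$. We claim that there is an $\eta\in(0,1)$, independent of all small $\tau$, such that
$$g_i^{f_\tau}(x)\ge\frac{\beta'v_i}4\quad\text{if}\quad x_i\ge\frac{v_i}\tau,\quad x_j\le\frac{v_j}\tau+\eta\ \ (j\in I),\quad|x_l|\le\eta\ \ (l\notin I).\tag{17}$$
Indeed, such a point is within $\eta\sqrt r$ of one just considered, and $g^F$ is Lipschitz. Moreover, $\sigma(x+\Delta)=1+O(\tau)$ there, so $g^{f_\tau}(x)=g^F(x)+O(\tau)$ uniformly.

*The iterates.* We apply Lemma 5 at most $2r$ times, each time with $\eta/2$ and $\delta/(2r)$ in place of $\eta$ and $\delta$.

First take $V_k=(\pm\theta_{k,l})_+$ and $u_k=\pm e_l$ for $l\notin I$. By (16), on the resulting events,
$$|\theta_{k,l}|\le\eta c_k\qquad(k\ge m_1,\ l\notin I),$$
where $m_1$ does not depend on $\tau$.

Next take $V_k=(\theta_{k,i}-c_kv_i/\tau)_+$ and $u_k=e_i$ for $i\in I$. If $c_{k+1}v_i/\tau\ge1$, then $V_{k+1}=0$. Otherwise the threshold drops in one step by at most $c_k/c_{k+1}-1\le1/k$. Thus (14) holds. Choose $m\ge m_1$ large enough for Lemma 5 with $\mu=\beta'\min_{i\in I}v_i/(4C_0)$. Only now fix $\tau$, so small that $c_mv_i/\tau\ge1$ for all $i\in I$. Then $V_m=0$ for each of these processes.

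If all of them are at most $\eta c_k$ for $m\le k<n$, then (17) gives the drift condition of Lemma 5 on that interval. All of them are then at most $\eta c_n$ at time $n$. By induction this holds for every $n\ge m$.

So, with probability at least $1-\delta$, every limit point $x$ of $\theta_k$ has $x_i\le0$ on $I$ and $x_l=0$ off $I$. Write $x=tv+x'$ with $t\le0$ and $x'\perp v$. Lagrange's identity gives $\sum_{i<j\text{ in }I}|v_jx_i-v_ix_j|\ge|x'|$. Since $\sigma(x)=0$ and $|g^\psi(0)|\le\sqrt3$,
$$f_\tau(x)\ge(3-1-\sqrt3)|x'|-t\beta'/2\ge0.$$
As $v\in H$, comparison with (15) and Proposition 1 completes the proof. □

We turn to upper bounds.

*Lemma 6:* Assume A.1)–A.4), and suppose that for some $\epsilon>0$,
$$g_k^T(\theta_k-x)\ge f(\theta_k)-f(x)-\epsilon|\theta_k-x|-Cc_k\qquad(x\in H,\ k\ge0).\tag{18}$$
Then $\limsup_kf(\theta_k)-f^*\le4\sqrt r\,\epsilon$ with probability one.

*Proof:* Let $\Omega=\{x\in H:f(x)\le f^*+4\sqrt r\,\epsilon\}$, and write $\theta_k-\Pi_\Omega\theta_k=V_ku_k$ with $V_k\ge0$ and $|u_k|=1$. Then (14) holds.

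If $\theta_k\notin\Omega$, convexity along the segment from $\theta_k$ to a minimizer, whose length is at most $2\sqrt r$, gives
$$f(\theta_k)-f^*-4\sqrt r\,\epsilon\ge2\epsilon V_k.$$
Taking $x=\Pi_\Omega\theta_k$ in (18) yields $u_k^Tg_k\ge\epsilon-Cc_k/V_k$. Lemma 5, with $\mu=\epsilon/2$, $\eta=2C/\epsilon$ and arbitrary $\delta$, shows that $V_k\to0$ with probability one. □

The next law makes its last coordinate much smaller than the others, in the spirit of lexicographic differentiation [11].

*Proposition 3:* For every $N\ge2^r$ there is a law satisfying A.3), with independent coordinates and at most $N$ atoms, such that under A.1), A.2) and A.4),
$$\limsup_{k\to\infty}f(\theta_k)-f^*\le160\,r\,N^{-1/(r-1)}\quad\text{with probability one.}$$

*Proof:* Let $M=\lfloor(N/2^r)^{1/(r-1)}\rfloor\ge N^{1/(r-1)}/8$. For $i<r$, take $A_i=2^{-n_i}$, with $n_i$ independent and uniform on $\{1,\ldots,M\}$. Take $A_r=2^{-M}/M$, and use independent uniform signs. This law has $2^rM^{r-1}$ atoms.

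To verify (18), translate and rescale so that $\theta_k=0$ and $c_k=1$. Let $\bar f(z)=Ef(z+UA_re_r)$, choose subgradients $s(z)\in\partial\bar f(z)$, and put $\Delta'=(\Delta_1,\ldots,\Delta_{r-1},0)$. Then $g_r^f(0)=Es_r(\Delta')$.

For $i<r$, we have $|f(\Delta)-\bar f(\Delta')|\le A_r$, so $g_i^f(0)$ is within $1/M$ of $E[\bar f(\Delta')/\Delta_i]$. Condition on the other coordinates and regard $\bar f$ and $s_i$ as functions of coordinate $i$.

The slope of $\bar f$ over $[0,2^{-n_i}]$ is the average, with weights $2^{-j-1}$ for $j\ge0$, of its slopes over $[2^{-n_i-j-1},2^{-n_i-j}]$. Each of these lies between the values of $s_i$ at the two endpoints. Shifting $n_i$ by at most $j+1$ changes $Es_i(2^{-n_i})$ by at most $2(j+1)/M$. The same reasoning applies on the negative half-line. Therefore
$$|g_i^f(0)-Es_i(\Delta')|\le\frac1M+\sum_{j\ge0}2^{-j-1}\frac{2(j+1)}M=\frac5M.$$

The subgradient inequality gives $-s(\Delta')^Tx\ge f(0)-f(x)-C$ for all $x$. Thus (18) holds with $\epsilon=5\sqrt r/M$, and Lemma 6 gives the bound $20r/M$. □

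Finally, we change the weights. The following scheme discretizes the averaging over a cube used by Gupal [6].

*Proposition 4:* At each step, independently choose $i$ uniformly from $\{1,\ldots,r\}$ and set $\Delta_i=1$. Draw the other coordinates independently and uniformly from the midpoints of $M$ equal subintervals of $[-1,1]$. In (1), replace $\Delta^{-1}$ by $re_i$. This scheme uses $rM^{r-1}$ perturbation vectors, and under A.1), A.2) and A.4),
$$\limsup_{k\to\infty}f(\theta_k)-f^*\le4r^2/M^2\quad\text{with probability one.}$$

*Proof:* Rescale as before, and let $\bar f(z)$ be the average of $f$ over $z+[-1,1]^r$. Then $\partial_i\bar f(0)$ is half the difference of the averages of $f$ over two opposite faces. The mean of the estimate replaces these averages by midpoint rules.

On an interval of length $h$, the average of a convex function exceeds its midpoint value by at most $h/8$ times the variation of its slope. The midpoint rule for the average over $[-1,1]$ therefore has error at most $1/(2M^2)$. Applying this one coordinate at a time gives (18) with $\epsilon=r^{3/2}/M^2$.

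The proofs of Lemmas 5 and 6 use A.3) only through the boundedness of the perturbations and weights. They apply here and give the result. □

## V. Conclusion

Under A.1)–A.4), no finitely supported law makes SPSA converge to the minimum for all convex objectives. In fixed dimension, the best worst-case limiting error with $N$ atoms is $N^{-1/(r-1)}$ up to a factor of order $\log^3N$. Up to logarithms, SPSA needs the square of the number of perturbations that suffices with other weights.

The logarithmic gap and the dependence of the constants on $r$ remain undetermined. Without sign invariance we have bounded the bias, but not the error of the iterates. Time-varying laws and gains outside A.2) are not treated. The law in Proposition 3 has exponentially small coordinates, which amplify noise, so it establishes the limiting accuracy and is not meant as a practical choice.

## Appendix
## Proof of Lemma 5

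Here constants may depend on the quantities listed in the lemma. Put $\xi_k=\alpha_ku_k^T(g_k-\hat g_k)$. The noiseless part of $\hat g_k$ is bounded, so Hoeffding's lemma and A.4) give
$$E[e^{t\xi_k}\mid\mathcal F_k]\le\exp\big(K't^2\alpha_k^2/c_k^2\big)$$
for some $K'$.

We use an exponential martingale estimate of the kind found in [10, Ch. 5]. Fix $l$ and take $t=\mu c_l^2/(4K'\alpha_l)$. Since $\alpha_k/c_k^2$ decreases, $\exp\big(t\sum_{k=l}^{n-1}(\xi_k-\mu\alpha_k/4)\big)$ is a supermartingale in $n\ge l$. The maximal inequality shows that
$$\sum_{k=l}^{n-1}(\xi_k-\mu\alpha_k/4)\le\eta c_l/2\qquad\text{for all }n\ge l,\tag{19}$$
except with probability at most $\exp(-\mu\eta c_l^3/(8K'\alpha_l))$. These bounds are summable because $\nu>3\gamma$. By A.4), so are the probabilities that $|\hat g_l|>c_l^{-1}\log l$.

Hence, for large $m$, with probability at least $1-\delta$ both (19) and $|\hat g_l|\le c_l^{-1}\log l$ hold for all $l\ge m$. Work on this event, and put $Y_k=V_k-2\eta c_k$.

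Suppose that $m\le k<n$ and $V_k\ge\eta c_k$. By (14),
$$V_{k+1}\le V_k-\alpha_ku_k^T\hat g_k+\frac{\alpha_k^2|\hat g_k|^2}{2V_k}+\frac1k.$$
By A.2), the last two terms and $c_k-c_{k+1}$ are $o(\alpha_k)$. For large $m$, the drift condition therefore gives
$$Y_{k+1}\le Y_k-\tfrac34\mu\alpha_k+\xi_k.\tag{20}$$
If instead $V_k<\eta c_k$, then for large $m$,
$$V_{k+1}\le\eta c_k+\alpha_kc_k^{-1}\log k+1/k\le\tfrac32\eta c_{k+1},$$
so $Y_{k+1}\le-\eta c_{k+1}/2$.

Suppose the second case occurs for some $k\in[m,n)$, as it does when $V_m=0$. Let $l-1$ be the last such index. Summing (20) from $l$ and using (19) gives $Y_n\le0$.

If it never occurs, summing from $m$ gives
$$Y_n\le2\sqrt r-\frac\mu2\sum_{k=m}^{n-1}\alpha_k.$$
Since $\sum\alpha_k=\infty$, this is nonpositive for all $n$ beyond a deterministic $m'$. □
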